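# How Accurate Must Scores Be to Reproduce Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much numerical error in the scores can a training run absorb before its outcome changes? A certificate at one learning state cannot decide this, because each perturbed update moves the state at which the next is computed. We answer the question, up to absolute constants, for gradient descent on softmax cross-entropy with scores affine in the parameters. With $d$ parameters, initial loss at most $\ell$, $T$ steps, and score errors of size $\delta$, the worst-case change in the final loss is of order

$$\delta\sqrt{\ell}+\delta^2\min\{d,\log T\}.$$

For long runs, the worst-case change in the predicted probabilities is the square root of this quantity, capped at one. The upper bounds need no margin, strong convexity, or minimizer. The lower bounds hold already for binary logistic regression. We also determine the best precision schedule. Reproducing the loss to accuracy $\epsilon$ takes $\log_2(\sqrt\ell/\epsilon)+O(1)$ bits per score on average, and reproducing the probabilities of a long run takes $\log_2(\sqrt\ell/\epsilon^2)+O(1)$. Neither cost grows with dimension or training time. Finally, on every fixed data set, the perturbed parameters stay within $O(\delta)$ of the exact ones forever, under any minibatch order.

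## 1 Introduction

The scores of a classifier are computed approximately at every step of training. Peng et al. (2026) certify the effect of such errors on losses, probabilities, predictions, and gradients at a fixed state, and invert their certificates to obtain a tolerance. They leave two questions open: how the guarantees propagate along an optimization trajectory, and how error budgets can be derived from long-term requirements.

Summing fixed-state gradient errors gives bounds that grow polynomially with the number of steps. Strong convexity would stop this growth, but cross-entropy is not strongly convex, and on separable data it has no minimizer. Inexact-oracle theory bounds the optimality gap (Devolder et al., 2014). That does not say whether an approximate run and an exact run agree when both are stopped far from an optimum.

We therefore ask: **given a budget on the outcome of training, what score accuracy is necessary and sufficient?** We treat softmax models with affine scores. These include multinomial logistic regression, kernel classifiers, conditional log-linear models, and heads trained on frozen features. Table 1 gives the answer.

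| Quantity | At one state (Peng et al., 2026) | After $T$ steps (Theorem 5) |
|---|---|---|
| Loss error | at most $2\delta$ | $\asymp\Gamma:=\delta\sqrt\ell+\delta^2\min\{d,\log T\}$ |
| Probability error (TV) | at most $\tanh(\delta/2)$ | $\asymp\min\{1,\delta\sqrt T,\sqrt\Gamma\}$ |

*Table 1. Worst-case effect of score errors of size $\delta$. The symbol $\asymp$ hides absolute constants only.*

Training changes the fixed-state picture in two ways. Probabilities become sensitive to $\sqrt\delta$, so they need twice as many digits as the loss. Errors can also accumulate without bound, but only at second order, and only when dimension and training time both grow.

Our contributions are:

1. We give a certificate for a whole run. It uses only the initial loss, the dimension, and one class-weighted number per step (Theorem 3).
2. We prove matching lower bounds. They determine the worst-case tolerance up to a constant factor (Theorem 5) and the best precision schedule up to a constant number of bits (Theorem 6).
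3. We show that score errors never accumulate on a fixed data set, even when the parameters diverge (Theorem 4).

Appendix A discusses earlier work and identifies the arguments we borrow.

## 2 Problem Setup and Error Model

### 2.1 Numerical adequacy along a training run

A problem consists of finitely many examples $i$, with weights $\mu_i\ge0$ summing to one and labels $y_i$ among $C\ge2$ classes. For $w\in\mathbb R^d$, let

$$q_{ij}(w)=\langle\phi_{ij},w\rangle+c_{ij},\qquad P_i(w)=\operatorname{softmax}(q_i(w)),\qquad L(w)=-\sum_i\mu_i\log P_{iy_i}(w).$$

The features $\phi_{ij}$ and biases $c_{ij}$ are arbitrary. Two runs start from the same point $w_0=\widehat w_0$:

$$w_{t+1}=w_t-\eta\nabla L(w_t),\qquad \widehat w_{t+1}=\widehat w_t-\eta g_t,\qquad g_t=\sum_{i,j}\mu_i(\pi_{tij}-\mathbf 1_{j=y_i})\phi_{ij}.\tag{1}$$

Here $\pi_{ti}$ is the probability vector actually computed for example $i$ at step $t$. Except in Section 3.3, the step size satisfies

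$$\eta\nabla^2L(w)\preceq\tfrac12I\quad\text{for all }w.\tag{2}$$

We write $L_0=L(w_0)$. When all initial scores vanish, $L_0=\log C$. The errors to be controlled are

$$E_L=|L(\widehat w_T)-L(w_T)|,\qquad E_P=\sum_i\mu_i\operatorname{TV}\big(P_i(w_T),P_i(\widehat w_T)\big).$$

We also use $\mathcal K(w,w')=\sum_i\mu_i\operatorname{KL}(P_i(w)\,\|\,P_i(w'))$.

### 2.2 Score allowances and their cost at one state

A run has *allowances* $\delta_0,\dots,\delta_{T-1}$ if

$$\pi_{ti}=\operatorname{softmax}\big(q_i(\widehat w_t)+e_{ti}\big),\qquad \|e_{ti}\|_\infty\le\delta_t.$$

The errors may be biased, correlated, and chosen with knowledge of the whole run. The fixed-state quantity that governs training is

$$\kappa_t=\sum_i\mu_i\operatorname{KL}\big(\pi_{ti}\,\|\,P_i(\widehat w_t)\big).$$

**Proposition 1 (Cost of one evaluation).** *Let $P=\operatorname{softmax}(q)$ and $\pi=\operatorname{softmax}(q+e)$, with $|e_j|\le\Delta_j\le\delta$. Put $\chi(s)=\exp(s)-1-s$. For every class $k$,*

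$$\operatorname{KL}(\pi\|P)\le\min\Big\{\frac{\delta^2}2,\ \sum_{j\ne k}\pi_j\,\chi(\Delta_j+\Delta_k)\Big\}.$$

Thus $\kappa_t\le\delta_t^2/2$. The second bound is much smaller at confident states. It uses only computed probabilities and classwise score allowances, which are also the inputs of the loss certificate of Peng et al.

## 3 From Score Error to Training Consequences

### 3.1 A contract averaged over time

**Proposition 2 (Coupled runs).** *For arbitrary probability vectors $\pi_{ti}$ in (1),*

$$\|\widehat w_T-w_T\|^2+2\eta\sum_{t<T}\mathcal K(w_t,\widehat w_t)\le2\eta\sum_{t<T}\kappa_t.$$

On average over time, the divergence between the two models is at most the divergence caused by one evaluation.

The proof treats each step separately, so it also covers shared minibatches whose losses satisfy (2). Suppose the batches are fresh independent samples and the errors, of size $\delta$, do not depend on future batches. Then the expected *population* divergence between the two models, averaged over $t<T$, is at most $\delta^2/2$.

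### 3.2 A contract for the final model

Put $\bar\kappa=T^{-1}\sum_{t<T}\kappa_t$ and

$$A=\sqrt{L_0\bar\kappa},\qquad R=\min\Big\{2\sum_{t<T}\frac{\kappa_t}{T-t},\ (4d+6)\max_{t<T}\kappa_t\Big\}.$$

**Theorem 3 (Trajectory certificate).** *For every problem, every $T\ge1$, and arbitrary probability vectors $\pi_{ti}$,*

$$E_L\le5A+R,\qquad 2E_P^2\le\mathcal K(w_T,\widehat w_T)\le\min\{7A+R,\ T\bar\kappa/2\}.$$

The certificate does not require the exact run. It also allows computed probabilities to be zero, so it covers underflow and truncated softmax. For a constant allowance $\delta$, it gives

$$E_L\le4\delta\sqrt{L_0}+\delta^2\min\{2d+3,\ 1+\log T\}.$$

The first term is free of $T$ because two rates cancel. The parameter gap grows at most like $\sqrt T$, while the exact gradient decays at least like $1/\sqrt T$. The second term measures how far recent errors can push the run uphill. Appendix B gives the proofs.

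### 3.3 Retaining the geometry of the data

Theorem 3 is uniform over data sets. For one fixed data set, the parameters themselves stay close.

Let $\mathcal A$ be the set of nonzero differences $\phi_{ij}-\phi_{ik}$, assumed nonempty. Let $\rho_-$ and $\rho_+$ be its smallest and largest norms. Call the linear span of a subset of $\mathcal A$ a *flat*, including $\{0\}$. Let $\vartheta\in(0,1]$ be the least value of $\operatorname{dist}(a/\|a\|,F)$ over flats $F$ and $a\in\mathcal A\setminus F$.

**Theorem 4 (No accumulation on fixed data).** *Let both runs in (1) use the same arbitrary sequence of batch weights $\mu_{ti}$ and step sizes $0\le\eta_t\le2/\rho_+^2$. Then, for every $T$,*

$$\|\widehat w_T-w_T\|\le\frac2{\rho_-}\Big(\frac3\vartheta\Big)^{d}\max_{t<T}\delta_t.$$

This controls the scores of every test input for all time. The reason is that a pair of classes receives the same weight in the error term as in the restoring force. When confidence weakens one, it weakens the other equally. Appendix C gives the proof.

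In particular, if $\|w_T\|\to\infty$ and $\max_{t<T}\delta_t=o(\|w_T\|)$, both runs have the same limiting directions. In the separable setting of Soudry et al. (2018), score errors of size $o(\log t)$ therefore leave the maximum-margin limit unchanged.

## 4 From Training Budgets to Sharp Tolerance

### 4.1 The worst-case law

Fix $d\ge3$, $T\ge2$, and $1\le\ell\le T$. A problem is *admissible* if it has dimension $d$, satisfies (2), and has $L_0\le\ell$. The numbers of examples and classes are unrestricted. Let $\mathcal E_L(\delta)$ and $\mathcal E_P(\delta)$ be the suprema of $E_L$ and $E_P$ over admissible problems and runs with constant allowance $\delta$. Write

$$\Lambda=\min\{d,\log T\},\qquad \Gamma=\delta\sqrt\ell+\delta^2\Lambda.$$

**Theorem 5 (Sharp law).** *For $0<\delta\le\ell^{-1/2}$,*

$$\mathcal E_L(\delta)\asymp\Gamma,\qquad \mathcal E_P(\delta)\asymp\min\big\{1,\ \delta\sqrt T,\ \sqrt\Gamma\big\}.$$

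*The constants are absolute, and the lower bounds hold with two classes.*

For budgets $\epsilon$ below an absolute constant, the largest constant allowances guaranteeing $E_L\le\epsilon$ and $E_P\le\epsilon$ are therefore

$$\delta_L^\star\asymp\min\Big\{\frac{\epsilon}{\sqrt\ell},\sqrt{\frac\epsilon\Lambda}\Big\},\qquad \delta_P^\star\asymp\max\Big\{\frac\epsilon{\sqrt T},\ \min\Big\{\frac{\epsilon^2}{\sqrt\ell},\frac\epsilon{\sqrt\Lambda}\Big\}\Big\}.$$

These thresholds describe the actual worst-case errors. No certificate that is uniform over admissible problems can improve them by more than a constant factor.

### 4.2 The best precision schedule

A *schedule* is a sequence $\delta_0,\dots,\delta_{T-1}\in(0,1]$ fixed in advance. Its *cost* is the mean number of fractional bits, $T^{-1}\sum_t\log_2(1/\delta_t)$.

**Theorem 6 (Necessary and sufficient bits).** *There is an absolute $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

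1. *The least cost of a schedule guaranteeing $E_L\le\epsilon$ on all admissible problems is $\log_2(\sqrt\ell/\epsilon)+O(1)$.*
2. *If $T\ge\ell/\epsilon^2$, the least cost of guaranteeing $E_P\le\epsilon$ is $\log_2(\sqrt\ell/\epsilon^2)+O(1)$.*

*The $O(1)$ terms are bounded by absolute constants. The upper bounds are attained by*

$$\delta_t=\delta\sqrt{1-t/T},\tag{3}$$

*with $\delta=\epsilon/(5\sqrt\ell)$ and $\delta=\epsilon^2/(3\sqrt\ell)$, respectively.*

Schedule (3) costs less than $0.73$ bits more than the constant allowance $\delta$. That extra cost removes all dependence on $d$ and $T$.

## 5 Worst-Case Constructions

Two families of binary problems give the lower bounds. Below, $c>0$ is an absolute constant. Appendix D contains the proofs.

### 5.1 Why do probabilities need twice the digits?

**Proposition 7 (A shifted transition).** *Let $T\ge2$ and $1\le\ell\le T$. Let $\delta_t\in[0,1]$ have mean $\delta\in(0,\ell^{-1/2}]$, and put*

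$$k=\max\big\{1,\lfloor\delta T/(2\sqrt\ell)\rfloor\big\}.$$

*Some admissible binary problem in dimension three has a run with these allowances and $E_L\ge c\,\delta\sqrt\ell$. If at least half of $\sum_t\delta_t$ comes from steps $t<T-k$, the same run has*

$$E_P\ge c\min\big\{\delta\sqrt T,\ (\delta\sqrt\ell)^{1/2}\big\}.$$

In this problem, one example crosses the decision boundary near step $T$. Score errors shift the crossing by about $\delta T/\sqrt\ell$ steps. A quarter of the data responds quickly to the force exerted by that example, so the shift in time becomes a change in predictions.

For constant allowances, the error used is a constant change of biases. An algorithm that sees the biases only through $\delta$-accurate scores cannot detect it. The square-root sensitivity therefore limits every such method of reproducing the exact run.

### 5.2 Accumulation across time scales

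**Proposition 8 (Stored errors).** *Let $0<\delta\le1$, let $m\ge1$ be an integer, and let $T\ge20^m$. There is a binary problem in dimension $m$, satisfying (2), whose exact run stays at a global minimizer with loss $\log2$. Some run with allowance $\delta$ has*

$$E_L\ge c\,\delta^2m,\qquad E_P\ge c\min\{1,\delta\sqrt m\}.$$

The errors displace $m$ coordinates in turn, each ten times faster than the last. Each displacement stores loss of order $\delta^2$, and training ends before it is released. Hence any fixed precision permits an arbitrarily large final loss, although every single loss evaluation is correct to within $2\delta$.

## 6 Discussion and Scope

**What the sharp law means.** Theorems 5 and 6 are worst-case statements, and their constants are not optimized. The hard data sets depend on $T$, as Theorem 4 shows they must. For a particular run, Theorem 3 with the class-weighted bound of Proposition 1 can be much smaller.

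**Beyond affine scores.** Some structural assumption is necessary. In the notation of Appendix D, take $L(w)=\frac12\psi(w)+\frac12\operatorname{sp}(-w^2)$, $w_0=0$, and $\eta=\frac12$. The exact run stays at zero, while $-L'(w)\ge w/8$ on $[0,1]$. One score error of size $\delta$ then changes the loss by a constant within $O(\log(1/\delta))$ steps, so reproducing the run takes $\Omega(T)$ bits. Our results cover the von Mises–Fisher scores of Peng et al. when they enter as frozen biases. They do not cover training an encoder through those scores.

**Algorithmic and execution scope.** The sharp law concerns full-batch gradient descent and the training inputs. For minibatches and test inputs we prove the time-averaged bound of Section 3.1 and the data-dependent bound of Theorem 4. We do not obtain a sharp final-iterate law for stochastic or momentum methods. Rounding in the sum defining $g_t$, or in the parameter update, is outside the model.

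# Supplementary Material

## A Related Work

**Precision and reproducibility.** Peng et al. (2026) supply the question and the pattern of propagating an allowance and then inverting the bound. Ahn et al. (2022) and Zhang et al. (2023) bound parameter deviations under additive gradient errors. Without strong convexity, those bounds deteriorate polynomially as the optimization target shrinks. Wang and Mahoney (2026) obtain matching risk bounds and precision schedules for unbiased rounding in Gaussian least squares. We treat arbitrary data, cross-entropy, and biased errors.

**Inexact oracles.** Inequality (5) below says that $g_t$ is a $\kappa_t$-subgradient. This is an instance of an observation of Devolder et al. (2014): solving an inner maximization approximately yields an inexact oracle. Van Dessel and Glineur (2024) and Paing and Jacot (2026) schedule oracle accuracy to reach a given optimality gap. Our comparison is instead two-sided, is made with the exact run at the same step, and involves no distance to a minimizer. Proposition 2 is analogous to the energy bound of Hassibi et al. (1996) and to gradient-flow error estimates (Nochetto et al., 2000).

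**Last iterates and projections.** Lemma 9 adapts two arguments for the subgradient method: the suffix averages of Shamir and Zhang (2013) and the obtuse-angle argument of Beretta et al. (2026). The latter found the factor $\min\{d,\log T\}$ for that method, and their lower bound also uses geometrically shrinking stages. Their hard functions, like those of Harvey et al. (2019), are nonsmooth. Proposition 8 needs a different construction, because the loss must be logistic and only its scores may be perturbed. Schedule (3) parallels the linearly decreasing steps of Zamani and Glineur (2025). Boundedness of successive projections onto finitely many hyperplanes is due to Aharoni et al. (1984); see also Meshulam (1996). Theorem 4 reduces softmax training to that setting.

## B Proofs of the Trajectory Contracts

Replacing $w$ by $w/\sqrt\eta$ and $\phi_{ij}$ by $\sqrt\eta\,\phi_{ij}$ preserves all scores. We may therefore assume $\eta=1$ and $0\preceq\nabla^2L\preceq\frac12I$. Write $u_t=\widehat w_t-w_t$, $h_t=\nabla L(w_t)$, and $f_t=L(\widehat w_t)$.

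### B.1 One evaluation

Since $P_j$ is proportional to $\pi_j\exp(-e_j)$,

$$\operatorname{KL}(\pi\|P)=\mathbb E_\pi e+\log\mathbb E_\pi\exp(-e).$$

Hoeffding's lemma bounds this by $\delta^2/2$. The expression is unchanged when $e_k$ is subtracted from every error. The inequality $\log x\le x-1$ then bounds it by $\sum_j\pi_j\chi(e_k-e_j)$. Since $\chi(s)\le\chi(|s|)$ and $\chi$ increases on $[0,\infty)$, Proposition 1 follows. ∎

### B.2 One step

Expanding the logarithms gives

$$\mathcal K(w,w')=L(w')-L(w)-\langle\nabla L(w),w'-w\rangle.\tag{4}$$

Let $G_t(z)=\sum_i\mu_i\operatorname{KL}(\pi_{ti}\|P_i(z))\ge0$. The function $L-G_t$ is affine with gradient $g_t$, and $G_t(\widehat w_t)=\kappa_t$. Hence, for all $z$,

$$L(z)-f_t-\langle g_t,z-\widehat w_t\rangle=G_t(z)-\kappa_t\ge-\kappa_t.\tag{5}$$

The function $G_t$ has the same Hessian as $L$. Thus $0\le G_t(z-2\nabla G_t(z))\le G_t(z)-\|\nabla G_t(z)\|^2$, which reads

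$$\|\nabla L(z)-g_t\|^2\le G_t(z).\tag{6}$$

Adding (4) at $(w_t,\widehat w_t)$ to (5) at $z=w_t$ gives

$$\langle g_t-h_t,u_t\rangle=G_t(w_t)+\mathcal K(w_t,\widehat w_t)-\kappa_t.$$

Since $u_{t+1}=u_t-(g_t-h_t)$, inequality (6) yields

$$\|u_{t+1}\|^2\le\|u_t\|^2+2\kappa_t-2\mathcal K(w_t,\widehat w_t).$$

Summing proves Proposition 2. ∎

We need one more consequence. Smoothness and (6) at $z=\widehat w_t$ give

$$f_{t+1}\le f_t-\tfrac34\|g_t\|^2+\sqrt{\kappa_t}\,\|g_t\|\le f_t-\tfrac12\|g_t\|^2+\kappa_t.$$

Expand $\|\widehat w_t-g_t-z\|^2$ and apply this bound and (5). For all $z$,

$$\|\widehat w_{t+1}-z\|^2\le\|\widehat w_t-z\|^2+2\big(L(z)-f_{t+1}+2\kappa_t\big).\tag{7}$$

### B.3 The last iterate

**Lemma 9.** *For $1\le k\le T$ and every $z$,*

$$f_T\le L(z)+\frac{\|\widehat w_{T-k}-z\|^2}{2k}+R.$$

*Proof.* Let $S_j=j^{-1}\sum_{t=T-j+1}^Tf_t$ and $\Sigma_j=\sum_{t=T-j}^{T-1}\kappa_t$. Summing (7) over the last $j$ steps gives

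$$S_j\le L(z)+\frac{\|\widehat w_{T-j}-z\|^2}{2j}+\frac{2\Sigma_j}j.\tag{8}$$

We treat the two entries of the minimum defining $R$ in turn.

*The harmonic bound.* Applying (8) with $z=\widehat w_{T-j}$ gives

$$S_j-S_{j+1}=\frac{S_j-f_{T-j}}{j+1}\le\frac{2\Sigma_j}{j(j+1)}.$$

Sum over $1\le j<k$, note that $S_1=f_T$, and add (8) with $j=k$. For $1\le i\le k$, the coefficient of $\kappa_{T-i}$ is $2(1/i-1/k)+2/k=2/i$. This proves the first bound.

*The dimension bound.* Put $\gamma=2\max_t\kappa_t$. By (8), some $r\le T$ satisfies

$$f_r\le L(z)+\frac{\|\widehat w_{T-k}-z\|^2}{2k}+\gamma.$$

It suffices to show that $f_T\le f_r+2(d+1)\gamma$.

Suppose otherwise. For $j=0,\dots,d+1$, let $t_j<T$ be the last time up to $T$ at which $f_t\le f_r+2j\gamma$, and put $v_j=\widehat w_{t_j}-\widehat w_T$. Fix $i<j$ and let $N=T-t_j$. All losses after time $t_j$ exceed $f_r+2j\gamma$. Sum (7) from $t_j$ to $T-1$, first with $z=\widehat w_{t_j}$ and then with $z=\widehat w_{t_i}$:

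$$\|v_j\|^2<2N\gamma,\qquad \|v_i\|^2<\|v_i-v_j\|^2-2N\gamma.$$

Adding these inequalities gives $\langle v_i,v_j\rangle<0$.

But $\mathbb R^d$ contains no $d+2$ vectors with pairwise negative inner products. Indeed, a dependence among the first $d+1$ can be written $\sum_{i\in I}a_iv_i=\sum_{j\in J}b_jv_j$, with positive coefficients, disjoint index sets, and $I\ne\emptyset$. The inner product of the two sides is nonpositive, so both sides vanish. Yet the left side has negative inner product with the remaining vector. ∎

### B.4 Proof of Theorem 3

For the exact run, $h_{t+1}=(I-H_t)h_t$, where $H_t$ is an average of Hessians. Hence $\|h_t\|$ is nonincreasing. Smoothness and convexity give

$$\tfrac34\|h_t\|^2\le L(w_t)-L(w_{t+1})\le\|h_t\|^2.$$

Since $L\ge0$, we get $\|h_t\|^2\le4L_0/(3(t+1))$. Proposition 2 gives $\|u_t\|^2\le2T\bar\kappa$ for $t\le T$. Therefore

$$|\langle h_T,u_T\rangle|\le2A,\qquad \mathcal K(w_T,\widehat w_T)\le\tfrac14\|u_T\|^2\le T\bar\kappa/2.\tag{9}$$

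By (4), $f_T-L(w_T)\ge-2A$. For the other direction, put $\tau=T\sqrt{\bar\kappa/L_0}$, so that $T\bar\kappa=\tau A$ and $\tau L_0=TA$.

- If $\tau<1$, then (4) and (9) give $f_T-L(w_T)\le2A+A/2$.
- If $\tau>T/2$, then $L_0<2A$. Lemma 9 with $k=T$ and $z=w_0$ gives $f_T\le2A+R$.
- If $1\le\tau\le T/2$, take $k=\lfloor\tau\rfloor\ge\tau/2$ and $z=w_{T-k}$. Lemma 9 gives
$$f_T-L(w_T)\le k\|h_{T-k}\|^2+\frac{T\bar\kappa}k+R\le\frac83A+2A+R.$$

Thus $E_L\le5A+R$. Equations (4) and (9) give both bounds on $\mathcal K$. Pinsker's and Jensen's inequalities give $2E_P^2\le\mathcal K(w_T,\widehat w_T)$. ∎

## C Proof of Non-Accumulation on Fixed Data

Let $h=2\rho_-^{-1}\max_{t<T}\delta_t$, which we may assume is positive, and let $u_t=\widehat w_t-w_t$.

**Reduction to projections.** Write $\mathbf 1_j$ for the $j$th coordinate vector. At probabilities $p$, the softmax Jacobian is

$$\operatorname{diag}(p)-pp^\top=\sum_{j<k}p_jp_k(\mathbf 1_j-\mathbf 1_k)(\mathbf 1_j-\mathbf 1_k)^\top.$$

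Integrate it along the segment from $q_i(w_t)$ to $q_i(\widehat w_t)+e_{ti}$. With $a_{ijk}=\phi_{ij}-\phi_{ik}$, this gives

$$u_{t+1}=u_t-\eta_t\sum_i\mu_{ti}\sum_{j<k}\omega_{tijk}\big(\langle a_{ijk},u_t\rangle+e_{tij}-e_{tik}\big)a_{ijk},$$

where $\omega_{tijk}\ge0$ and $\sum_{j<k}\omega_{tijk}\le\frac12$. The numbers $\eta_t\mu_{ti}\omega_{tijk}\|a_{ijk}\|^2$ sum to at most one. Hence $u_{t+1}$ is a convex combination of $u_t$ and orthogonal projections of $u_t$ onto hyperplanes. Each hyperplane has a normal in $\mathcal A$ and lies within distance $h$ of the origin.

**A convex function that no such projection increases.** Put $r_k=h(3/\vartheta)^k$ and

$$V(u)=\max_{F\text{ a flat}}\big\{\operatorname{dist}(u,F)^2+r_{\dim F}^2\big\}.$$

Let $u'$ be the projection of $u$ onto one of these hyperplanes, with unit normal $a$. Then $|\langle a,u'\rangle|\le h$. Let $F$, of dimension $k$, attain the maximum at $u'$. Comparison with the flat $\{0\}$ shows that the component of $u'$ in $F$ has norm at most $r_k$.

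Suppose $a\notin F$. Its component $a^\perp$ orthogonal to $F$ satisfies $\|a^\perp\|\ge\vartheta$ and $|\langle a^\perp,u'\rangle|\le h+r_k\le2r_k$. Passing from $F$ to $F+\mathbb Ra$ therefore lowers the squared distance by at most $4r_k^2/\vartheta^2$. It raises the other term by $r_{k+1}^2-r_k^2\ge8r_k^2/\vartheta^2$. This contradicts maximality.

So $a\in F$, whence $\operatorname{dist}(u',F)=\operatorname{dist}(u,F)$ and $V(u')\le V(u)$. Since $V$ is convex, $V(u_{t+1})\le V(u_t)$. Finally,

$$\|u_T\|^2\le V(u_T)\le V(0)\le r_d^2.$$

This proves Theorem 4. ∎

## D Proofs of the Lower Bounds

Both constructions use $\eta=1$ and $w_0=0$. Let $\operatorname{sp}(s)=\log(1+\exp s)$ and $\sigma=\operatorname{sp}'$. A binary example with scores $(s,0)$ has loss $\operatorname{sp}(s)$ or $\operatorname{sp}(-s)$, according to its label. A *balanced pair* consists of two equally weighted copies with opposite labels. Its mean loss is

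$$\psi(s)=\log2+\log\cosh(s/2),\qquad \psi'=\sigma-\tfrac12.$$

We use the following elementary bounds:

- $\sigma'\le\frac14$ and $\sigma'\le\sigma\le\exp$ everywhere;
- $\sigma'\ge\frac16$ on $[-1,1]$, and $\sigma'\ge\frac1{10}$ on $[-2,2]$;
- $\psi'(s)\ge s/5$ on $[0,1]$.

### D.1 Proof of Proposition 7

**The problem.** Put

$$\theta=10^{-4},\qquad a=\sqrt{\ell/T},\qquad W=ak,\qquad U=\delta\sqrt T.$$

The hypotheses give $\delta T/(4\sqrt\ell)\le k\le T/2$ and $a^2k\le1$. Hence $U\le4W$ and $W\le\sqrt k$.

Define $\bar x_0=0$, $\bar x_{t+1}=\bar x_t+\frac a4\sigma(\ell-a\bar x_t)$, and $X=\bar x_T$. For $t\le T$ we have $a\bar x_t\le\ell/4$, so each increment lies in $[a/8,a/4]$. For $w=(x,y,z)$, let $s=(x+y+z-X)/W$ and

$$L=\tfrac14\operatorname{sp}(\ell-ax)+\tfrac14\psi\Big(\frac y{\sqrt k}\Big)+\tfrac14\psi\Big(\frac z{\sqrt T}\Big)+\theta a^2k\operatorname{sp}(s)+\big(\tfrac14-\theta a^2k\big)\log2.$$

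The last term is an example whose scores are zero. The Hessian has norm at most $\frac1{16}+\frac{3\theta}{4k}$, and $L_0\le\ell/4+\log2\le\ell$. The problem is thus admissible.

At step $t$, the approximate run uses the score $z/\sqrt T-\delta_t$ for the pair in the third term. All other scores are exact.

**Location of the two runs.** In either run, the fourth term subtracts $F_t=\theta a\sigma(s_t)$ from every coordinate. Without that term, each coordinate update has derivative in $[0,1]$. Each coordinate therefore lies below its value without that term, by at most $J=\sum_{t<T}F_t$.

Without that term, $x_t=\bar x_t$ and $y_t=0$. Also $z_t=0$ in the exact run. In the approximate run, $z_{t+1}=(1-\bar\rho_t)z_t+\bar\rho_t\sqrt T\delta_t$ with $0\le\bar\rho_t\le1/(16T)$, so $0\le z_t\le U/16$. Restoring the fourth term, both runs satisfy

$$-\frac{T-t}{4k}-\frac{3J}W\le s_t\le-\frac{T-t}{8k}+\frac14\qquad(t\le T).\tag{10}$$

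The exponentials of the upper bounds sum over $t<T$ to at most $8k\exp(1/4)\le11k$. Hence $J\le11\theta W$. It follows that, in both runs,

$$|s_t|\le1\ \ (t\ge T-k),\qquad s_T\ge-33\theta,\qquad \frac{|y_t|}{\sqrt k}\le1,\qquad \frac{|z_t|}{\sqrt T}\le1.$$

**The difference.** Write $\widehat w_t-w_t=(u^x_t,u^y_t,u^z_t)$, and let $D_t$ be the sum of these coordinates. The mean value theorem gives

$$\begin{aligned}
u^x_{t+1}&=(1-\alpha_t)u^x_t-\lambda_tD_t,&&0\le\alpha_t\le1,\\
u^y_{t+1}&=(1-\beta_t)u^y_t-\lambda_tD_t,&&0\le\beta_t\le\tfrac1{16k},\\
u^z_{t+1}&=(1-\rho_t)u^z_t+\rho_t\sqrt T\delta_t-\lambda_tD_t,&&\tfrac1{40T}\le\rho_t\le\tfrac1{16T}.
\end{aligned}$$

Here $\lambda_t=(\theta/k)\sigma'(\xi_t)$, with $\xi_t$ between the two values of $s_t$. By (10), $\sum_t\lambda_t\le11\theta$, and $\lambda_t\ge\theta/(6k)$ for $t\ge T-k$.

Define $v_0=0$ and $v_{t+1}=(1-\rho_t)v_t+\rho_t\sqrt T\delta_t$. For $r\le t\le T$,

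$$v_t\ge\tfrac{15}{16}v_r\ge0,\qquad v_t\ge\frac1{50\sqrt T}\sum_{j<t}\delta_j.$$

The recursions give $|D_t-v_t|\le3\sum_{r<t}\lambda_r|D_r|$. If $|D_r|\le2v_r$ for all $r<t$, the right side is at most $71\theta v_t$. By induction, $|D_t-v_t|\le v_t/100$ for all $t\le T$. Consequently

$$D_t\ge0.99v_t\ge0,\qquad u_t^x\le0,\qquad u_t^y\le0,\qquad 0\le u_t^z\le v_t.$$

**Loss.** By convexity, $E_L\ge\langle\nabla L(w_T),\widehat w_T-w_T\rangle$. The first two terms of $L$ contribute nonnegatively, because their derivatives at $w_T$ and the differences $u^x_T,u^y_T$ are all nonpositive. The third contributes at least

$$-\frac{|z_T|v_T}{16T}\ge-\frac{11\theta ak\,v_T}{16T}\ge-\frac{11}{32}\theta av_T.$$

The fourth contributes $\theta a\sigma(s_T)D_T\ge0.48\,\theta av_T$. Since $v_T\ge U/50$,

$$E_L\ge\frac{\theta av_T}{10}\ge\frac{\theta\,\delta\sqrt\ell}{500}.$$

**Probabilities.** The additional hypothesis gives $v_t\ge U/100$ for $t\ge T-k$. All contributions to $u_T^y$ have the same sign. Keeping only the last $k$ gives

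$$|u^y_T|\ge\frac{15}{16}\cdot k\cdot\frac\theta{6k}\cdot\frac{0.99\,U}{100}\ge\frac{\theta U}{700}.$$

The pair with score $y/\sqrt k$ has weight $\frac14$, so $E_P\ge|u^y_T|/(24\sqrt k)$. The definition of $k$ gives $U^2/k\ge\min\{\delta^2T,\,2\delta\sqrt\ell\}$. ∎

### D.2 Proof of Proposition 8

**The problem.** Put

$$b=\delta/20,\qquad M=\max\{\sqrt m,\,bm\},\qquad N_j=2m\,10^{m-j}\quad(1\le j\le m).$$

Let $x_j$ be the $j$th coordinate of $w$ divided by $\sqrt{N_j}$, and set $x_0=x_{m+1}=0$. For signs $r=(r_0,\dots,r_m)\in\{\pm1\}^{m+1}$, define

$$Z_r(x)=\sum_{j=1}^mx_j(r_j-r_{j-1})=\sum_{j=0}^m(x_j-x_{j+1})r_j.$$

With $\mathbb E_r$ the uniform average, take

$$L=\frac12\mathbb E_r\,\psi(Z_r(x))+\frac1{2m}\sum_{j=1}^m\psi(Mx_j).$$

In the variables $x$, the Hessian has norm at most $\frac12+\frac{M^2}{8m}\le\frac12+\frac m8$. Since $N_j\ge2m$, condition (2) holds in the variables $w$. The origin is a global minimizer with loss $\log2$, so the exact run stays there.

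**The errors.** Since $\sum_jN_j\le20^m\le T$, we can divide the end of the run into consecutive stages $k=1,\dots,m$ of lengths $N_k$. There are no errors before stage 1.

We will choose numbers $b_k\in[0,b]$. Let $\xi_k\in[0,\delta/2]$ solve $\frac12\psi'(\xi_k)=b_k$, which is possible because $\psi'(\delta/2)\ge\delta/10$. During stage $k$, replace each score $Z_r(x)$ by $\xi_kr_{k-1}$. We verify below that this respects the allowance.

Since $\psi'$ is odd and the signs are orthonormal, each step of stage $k$ is

$$x_j\leftarrow x_j+\frac{b_k\mathbf 1_{j=k}-b_k\mathbf 1_{j=k-1}-p(x_j)}{N_j}\quad(1\le j\le m),\qquad p(x)=\frac M{2m}\psi'(Mx).$$

Thus $x_j=0$ before stage $j$, and its path depends only on $b_j$ and $b_{j+1}$, with $b_{m+1}=0$.

The map $x\mapsto x-p(x)/N_j$ fixes zero and has derivative in $[0,1]$. Hence $|x_j|\le b+b/10\le2b$ at all times. For either possible value of $M$,

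$$|p(x_j)|\le\min\Big\{\frac{M^2|x_j|}{8m},\frac M{4m}\Big\}\le\frac b4.$$

After stage $j$, the coordinate $x_j$ therefore moves by at most $5b/(4N_j)$ per step. At most $N_j/9$ steps remain, so it moves by at most $5b/36$ in total.

If $b_j=0$, its final value is at most $5b/36<b/2$. If $b_j=b$, its final value is at least $3b/4-5b/36>b/2$. By continuity, we can choose $b_m,b_{m-1},\dots,b_1$ in this order so that every $x_j$ ends at exactly $b/2$.

**The allowance.** During stage $k$, at most $10N_k/9$ steps remain. For $j<k$, this gives

$$|x_j-b/2|\le\tfrac{25}{18}\,b\,10^{j-k}.$$

These deviations sum to at most $b/6$. Also $|x_k|\le2b$, and $x_j=0$ for $j>k$. Hence

$$|Z_r(x)|\le\sum_{j=0}^m|x_j-x_{j+1}|\le b+\frac b3+4b<6b.$$

Every score error is therefore at most $\delta/2+6b<\delta$.

**The outcome.** The pairs with scores $Mx_j$ have total weight $\frac12$, and $\psi\ge\log2$. Thus

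$$E_L\ge\tfrac12\log\cosh(Mb/4),\qquad E_P\ge\tfrac12\psi'(Mb/2).$$

For $s\ge0$, we have $\log\cosh s\asymp\min\{s^2,s\}$ and $\psi'(s)\asymp\min\{s,1\}$. If $b^2m\le1$, then $Mb=b\sqrt m\le1$. Otherwise $Mb=b^2m>1$. Both cases give the stated bounds. ∎

## E Proofs of the Tolerance Laws

### E.1 Proof of Theorem 5

The upper bounds follow from Theorem 3, $\kappa_t\le\delta^2/2$, and $E_P\le1$.

For the lower bounds, pad the constructions with zero features to reach dimension $d$. Constant allowances satisfy the additional hypothesis of Proposition 7, since $k\le T/2$. If $\delta^2\Lambda\le3\delta\sqrt\ell$, that proposition gives both bounds.

Otherwise $\Lambda>3$, so $T>20$. Apply Proposition 8 with $m=\min\{d,\lfloor\log_{20}T\rfloor\}\ge\Lambda/6$. Since now $\Gamma\asymp\delta^2m$, both bounds follow. ∎

### E.2 Proof of Theorem 6

**Sufficiency.** Under schedule (3), $\kappa_t\le\delta^2(T-t)/(2T)$. Hence $A\le\delta\sqrt{\ell/2}$ and $R\le\delta^2\le\delta\sqrt\ell$. Theorem 3 gives

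$$E_L\le5\delta\sqrt\ell,\qquad E_P^2\le3\delta\sqrt\ell.$$

The cost of the schedule is

$$\log_2\frac1\delta+\frac1{2T}\log_2\frac{T^T}{T!}\le\log_2\frac1\delta+\frac1{2\log2}.$$

**Necessity for the loss.** Let a schedule with mean $\bar\delta$ guarantee $E_L\le\epsilon$. Apply Proposition 7, first scaling the allowances down if $\bar\delta>\ell^{-1/2}$. This gives $\epsilon\ge c\min\{1,\bar\delta\sqrt\ell\}$. For $\epsilon_0<c$, it follows that $\bar\delta\le\epsilon/(c\sqrt\ell)$. By Jensen's inequality, the cost is at least $\log_2(1/\bar\delta)\ge\log_2(c\sqrt\ell/\epsilon)$.

**Necessity for probabilities.** Fix an absolute $K\ge1$ with $c\sqrt K>1$, and require $K\epsilon_0^2\le\frac12$. Put $\delta=K\epsilon^2/\sqrt\ell$, and define $k$ as in Proposition 7.

Suppose $\sum_{t<T-k}\delta_t\ge T\delta$. Set the last $k$ allowances to zero, and scale the others so that the overall mean is $\delta$. Since $T\ge\ell/\epsilon^2$, Proposition 7 gives a run with

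$$E_P\ge c\min\{K\epsilon,\sqrt K\epsilon\}>\epsilon.$$

A schedule guaranteeing $E_P\le\epsilon$ therefore has mean below $2\delta$ on its first $T-k$ steps. Also $k/T\le\max\{1/T,\delta/2\}\le\delta$. Every step has nonnegative cost, so Jensen's inequality bounds the cost below by

$$(1-\delta)\log_2\frac1{2\delta}\ge\log_2\frac1\delta-2=\log_2\frac{\sqrt\ell}{\epsilon^2}-O(1).$$

This completes the proof. ∎
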